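# Source Power Control for SWIPT in Relay Interference Channels: Sharp SIR Thresholds for Full-Power Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a relay interference channel with energy harvesting relays, a source powers its own relay and also the relays that interfere with its destination. We ask when a selfish source should nevertheless transmit at full power. In our model, the sources choose their powers first, and the relays then play the power splitting game of Chen *et al.* with linear harvesting. Suppose that, at full power, the signal-to-interference ratio (SIR) at every relay is at least $\mu$. We prove that full power is the only pure-strategy Nash equilibrium (NE) if $\mu\ge1$ and all relays use amplify-and-forward (AF), or all use decode-and-forward (DF). For hybrid networks, which mix the two protocols, the threshold rises to $\mu\ge2$. All three thresholds are sharp when the channel gains are otherwise unrestricted. Below each one, we determine the exact worst-case factor by which a link can raise its rate by unilaterally leaving full power. For DF and hybrid networks and every fixed $\mu$ below the threshold, a pure-strategy NE may fail to exist, and deciding whether one exists is NP-hard.

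## I. Introduction

Simultaneous wireless information and power transfer (SWIPT) uses one radio signal to deliver both data and energy [1]. With a power splitting receiver [2], a relay can forward a message using only energy taken from the signal it receives [3]. When several relayed links share a band, the interference at a relay is also part of its energy supply.

Chen, Li, Jiang, Ma and Vucetic [4] modeled this setting as a game in which each link chooses its relay's splitting ratio. They proved that the NE is unique in AF, DF and hybrid networks. Their source powers are fixed, and they left source power control for future work. Nasir *et al.* [5] then optimized source powers, relay powers and splitting ratios centrally, obtaining Karush–Kuhn–Tucker points. They remarked, without giving a condition, that more source power need not mean more throughput. A game of joint power control and splitting was solved in [6] for single-hop links that minimize power. Power games for relays with their own supply appear in [7], [8]. In the games of [6]–[8], a source does not power the transmitters that interfere with it.

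In the network of [4] it does, which raises the question: *"when does a link benefit from turning its own source down?"* The answer is not evident from the rate formulas. A change in one source power changes the energy at the other relays. These relays adjust their ratios, and the adjustments spread through the second hop. To our knowledge, no threshold or bound for this effect has been given. Our contributions are as follows, where $\mu$ is a lower bound on the first-hop SIRs at full power.

- We prove that full power is the unique pure-strategy NE for $\mu\ge1$ (0 dB) in pure AF and pure DF networks, and for $\mu\ge2$ (about 3 dB) in hybrid networks. No condition on the number of links, the noise level or the second hop is needed.
- For each of the three classes and every $\mu>0$, we find the exact worst-case gain from a unilateral back-off from full power, taken over all channel gains. It exceeds one below each threshold.
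- For DF and hybrid networks, we show that deciding the existence of a pure-strategy NE is NP-hard for every fixed $\mu$ below the threshold.

We compare equilibria through their largest coordinate ratio, as in Yates [9]. The hardness proof encodes kernels of digraphs, an idea familiar from directed public goods games [10].

Section II gives the model. Sections III and IV treat pure and hybrid networks. Section V evaluates the results numerically, and Section VI concludes. The proofs are in the Appendix.

## II. System Model

We use the model of [4]. There are $N\ge2$ links $S_i\to R_i\to D_i$ and no direct source-destination channels. Let $g_{ij}$ be the channel from $S_i$ to $R_j$, and $h_{ij}$ the channel from $R_i$ to $D_j$. With noise power $\sigma^2$ and conversion efficiency $\eta$, put
$$G_{ij}=|g_{ij}|^2/\sigma^2,\qquad H_{ij}=\eta|h_{ij}|^2 .$$
These are arbitrary nonnegative numbers with $G_{ii},H_{ii}>0$. For source powers $P_i>0$, the normalized signal, interference and total powers at $R_i$ are
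$$X_i=P_iG_{ii},\qquad Y_i=\sum_{k\ne i}P_kG_{ki},\qquad E_i=X_i+Y_i .$$
With splitting ratio $\rho_i\in[0,1]$, the relay sends $Q_i=\rho_iE_i$ to its harvester and $B_i=(1-\rho_i)E_i$ to its baseband unit. It spends all harvested energy on forwarding. Define
$$W_i=\sum_{j\ne i}H_{ji}Q_j,\qquad T_i=\frac{H_{ii}E_i}{1+W_i}.$$
The signal-to-interference-plus-noise ratios (SINRs) of the two hops are
$$\gamma_{i,1}=\frac{(1-\rho_i)X_i}{(1-\rho_i)Y_i+1},\qquad \gamma_{i,2}=\frac{H_{ii}Q_i}{1+W_i}=\rho_iT_i. \tag{1}$$
The rate of link $i$ is $\frac12\log(1+\gamma_i)$, where the end-to-end SINR $\gamma_i$ depends on the protocol.

### A. AF Relaying

Here $\gamma_i=\gamma_{i,1}\gamma_{i,2}/(1+\gamma_{i,1}+\gamma_{i,2})$. For $0<\rho_i<1$, two equivalent forms are
$$\frac1{\gamma_i}=\frac1{\gamma_{i,1}}+\frac{1+W_i}{H_{ii}\rho_iX_i}\Big(1+\frac1{B_i}\Big), \tag{2}$$
$$\frac{\gamma_i}{1+\gamma_i}=\frac{X_i}{E_i}\cdot\frac{B_i}{1+B_i}\cdot\frac{\gamma_{i,2}}{1+\gamma_{i,2}} . \tag{3}$$
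The right side of (3) is strictly log-concave in $\rho_i$ and vanishes at both endpoints. Setting its logarithmic derivative to zero shows that the best ratio is characterized by
$$Q_i(1+\gamma_{i,2})=B_i(1+B_i). \tag{4}$$
Solving (4) gives the best response found in [4]:
$$\rho_i=\frac{\sqrt{1+E_i}}{\sqrt{1+E_i}+\sqrt{1+T_i}}. \tag{5}$$

### B. DF Relaying

Here $\gamma_i=\min(\gamma_{i,1},\gamma_{i,2})$, and the best ratio equalizes the two hops [4]. It equals
$$\rho_i=\varrho\Big(\frac{T_iY_i}{X_i},\frac{T_i}{X_i}\Big),\qquad \varrho(y,z)=\frac{2}{1+y+z+\sqrt{(1+y+z)^2-4y}}. \tag{6}$$
The function $\varrho$ is continuous for $y,z\ge0$, and is smooth near every such point except $(1,0)$. Also $\varrho(y,0)=\min(1,1/y)$.

In the *power splitting game*, each link chooses $\rho_i$ to maximize its rate.

**Theorem 1 ([4]).** *For any positive source powers and any assignment of AF and DF to the relays, the power splitting game has a unique NE.*

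We allow zero cross gains. Appendix A verifies that Theorem 1 covers this case.

## III. Source Power Control for Pure Networks

We let each source anticipate how the relays will respond to its power. This gives the following *source game*.

- *Players:* the $N$ links.
- *Actions:* link $i$ chooses $P_i\in(0,\bar P_i]$. Zero power is omitted because it gives zero rate.
- *Utilities:* $U_i(\mathbf P)$ is the rate of link $i$ at the NE of the power splitting game for $\mathbf P$.

Throughout, NE means pure-strategy NE. We say that a network has *first-hop SIR at least $\mu$* if
$$\bar P_jG_{jj}\ \ge\ \mu\sum_{k\ne j}\bar P_kG_{kj}\quad\text{for all }j. \tag{7}$$
This condition concerns only the full-power profile $\bar{\mathbf P}$, and each relay can check its own inequality.

### A. Response of the Relays

Let $m_j=1$ if $R_j$ uses DF and $m_j=2$ if it uses AF. The first lemma says that these exponents limit how fast a relay's output can grow without a loss of second-hop SINR.

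**Lemma 1.** *Suppose that $R_j$ plays its best response in two situations, unprimed and primed, with $X_j'=X_j$, $Y_j'\ge Y_j$ and $\gamma_{j,2}'\ge\gamma_{j,2}$. Then $Q_j'/Q_j\le(E_j'/E_j)^{m_j}$.*

The second lemma bounds the effect of all the relays' reactions together.

**Lemma 2.** *Let $\mathbf P'$ be obtained from $\mathbf P$ by raising $P_i$ to $P_i'>P_i$, and evaluate all quantities at the two splitting equilibria. Put*
$$\Lambda=\max_{j\ne i}\Big(\frac{E_j'}{E_j}\Big)^{m_j},\qquad \omega=\begin{cases}E_i'/E_i,&R_i\text{ uses DF},\\ P_i'/P_i,&R_i\text{ uses AF},\end{cases}\qquad t=\frac{\omega(1+W_i)}{1+\Lambda W_i}.$$
*Then $\gamma_i'\ge\min(1,t)\,\gamma_i$, and $\gamma_i'>\gamma_i$ if $t>1$.*

*Proof of Lemmas 1 and 2:* See Appendix A.

### B. Existence and Uniqueness of the NE

**Proposition 1.** *In a pure AF or pure DF network with first-hop SIR at least $1$, the profile $\bar{\mathbf P}$ is the unique NE of the source game.*

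*Proof:* See Appendices B and C.

In this regime no power control iteration is needed. The sources use full power and the relays run the distributed algorithm of [4].

### C. Gain from Backing Off

For a class $\mathcal C$ of networks, define
$$\Gamma_{\mathcal C}(\mu)=\sup\frac{U_i(P_i,\bar{\mathbf P}_{-i})}{U_i(\bar{\mathbf P})}.$$
The supremum is over all networks in $\mathcal C$ that satisfy (7), all links $i$, and all $P_i\in(0,\bar P_i]$. This is analogous to the incentive ratio of a market [11]. Full power is an NE of every such network exactly when $\Gamma_{\mathcal C}(\mu)=1$.

**Proposition 2.** *For $\mu\ge1$, $\Gamma_{AF}(\mu)=\Gamma_{DF}(\mu)=1$. For $0<\mu<1$,*
$$\Gamma_{AF}(\mu)=\frac{(1+\mu)^2}{4\mu},\qquad \Gamma_{DF}(\mu)=\frac1\mu .$$
*These values are approached with three AF links and two DF links, respectively.*

*Proof:* See Appendices B and D.

### D. Existence Below the Threshold

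**Proposition 3.** *Fix $0<\mu<1$. There is a pure DF network with $12$ links and first-hop SIR at least $\mu$ whose source game has no NE. Deciding whether a pure DF network with first-hop SIR at least $\mu$ has an NE is NP-hard. This holds even if all $\bar P_i=1$ and all gains lie in a finite set of rationals depending only on $\mu$.*

*Proof:* See Appendix E.

## IV. Extension to Hybrid Networks

Now let each relay use either protocol, and denote this class by HD. For the splitting game, the results for pure networks carry over unchanged [4]. For the source game they do not.

The two pure thresholds coincide for different reasons. Roughly, a DF link benefits in proportion to the *total* power at its relay, and its interferers respond linearly. An AF link benefits in proportion to its *own* power, which grows faster, but its interferers can respond quadratically. A DF link with AF interferers has both disadvantages.

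**Proposition 4.** *The following hold for hybrid networks.*

*(a) If the first-hop SIR is at least $2$, then $\bar{\mathbf P}$ is the unique NE of the source game.*

*(b) The worst-case gain is*
$$\Gamma_{HD}(\mu)=\begin{cases}\dfrac{1+\mu}{\mu^2},&0<\mu\le\sqrt2,\\[2mm] \dfrac{\mu^2}{4(\mu-1)},&\sqrt2\le\mu\le2,\\[2mm] 1,&\mu\ge2.\end{cases}$$
*It is approached with one DF link and two AF links.*

*(c) For every fixed $0<\mu<2$, the conclusions of Proposition 3 hold for hybrid networks, with $15$ links in place of $12$.*

*Proof:* See Appendices B–E.

The constructions that produce a quadratic response use large normalized gains $H_{ij}$, which the model permits. Physically, they correspond to destinations that are much less noisy than the relays' baseband circuits. If the $H_{ij}$ are capped, the uniqueness results and upper bounds still hold, but we do not claim that the AF and hybrid bounds remain sharp.

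## V. Numerical Results

The values in this section are evaluations of the formulas above. The table lists the worst-case gains.

| $\mu$ | $1/4$ | $1/2$ | $1$ | $3/2$ | $2$ |
|---|---|---|---|---|---|
| AF | $25/16$ | $9/8$ | $1$ | $1$ | $1$ |
| DF | $4$ | $2$ | $1$ | $1$ | $1$ |
| Hybrid | $20$ | $6$ | $2$ | $9/8$ | $1$ |

Backing off can also pay at moderate parameters. Take two DF links with $\bar P_i=1$, $G_{11}=G_{22}=1000$, $G_{12}=G_{21}=2000$ and
$$(H_{11},H_{12},H_{21},H_{22})=(10^{-3},\,0,\,10^{-2},\,10^{-4}).$$
Applying (6) to link 2 and then to link 1 gives $\gamma_1\approx0.0968$ at full power and $\gamma_1\approx0.1190$ at $P_1=1/2$. Halving the power raises the rate of link 1 by about 22%.

Under independent Rayleigh fading with $\Omega_{kj}=\mathbb E[\bar P_kG_{kj}]$, the standard outage formula [12] shows that (7) holds with probability
$$\prod_j\prod_{k\ne j}\big(1+\mu\Omega_{kj}/\Omega_{jj}\big)^{-1}.$$
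Consider the symmetric two-link geometry of [4] with unit link spacing and path loss exponent 4, so that $\Omega_{kj}/\Omega_{jj}=1/25$. Full power is then the unique NE with probability at least $0.92$ in a pure network, and at least $0.85$ in a hybrid one.

## VI. Conclusions

We studied sources that anticipate the power splitting equilibrium of energy harvesting relays. A first-hop SIR of at least 1 makes full power the unique NE in pure networks, while the sharp worst-case threshold for hybrid networks is 2. We determined the exact worst-case back-off gain below these thresholds. For DF and hybrid networks, the same thresholds separate guaranteed existence of an NE from NP-hardness of deciding it. We have not settled whether every pure AF network with first-hop SIR below 1 has an NE, and we have not studied mixed strategies.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Suppose $R_j$ uses DF. The two hops have equal SINRs, so $\gamma_{j,1}'\ge\gamma_{j,1}$. Since $X_j'=X_j$ and $Y_j'\ge Y_j$, (1) forces $\rho_j'\le\rho_j$. Hence $Q_j'/Q_j\le E_j'/E_j$.

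Suppose $R_j$ uses AF, and let $\lambda=Q_j'/Q_j$. We may assume $\lambda>1$. By (4),
$$B_j'(1+B_j')\ge\lambda B_j(1+B_j)\ge\sqrt\lambda B_j\,(1+\sqrt\lambda B_j).$$
Thus $B_j'\ge\sqrt\lambda B_j$, and so $E_j'=Q_j'+B_j'\ge\sqrt\lambda E_j$. ∎

*Lemma 2.* Note that $\Lambda\ge1$. Let $\lambda=\max_jQ_j'/Q_j$.

*Case 1: $\lambda>\Lambda$.* Let $j$ attain the maximum. Then
$$1+W_j'\le1+\lambda W_j<\lambda(1+W_j),$$
so $\gamma_{j,2}'>\gamma_{j,2}$. If $j\ne i$, Lemma 1 gives $\lambda\le\Lambda$, a contradiction. Hence $j=i$.

If $R_i$ uses DF, then $\gamma_i'=\gamma_{i,2}'>\gamma_{i,2}=\gamma_i$. If it uses AF, then $Q_i'>Q_i$ and (4) give $B_i'>B_i$. Also $X_i'/E_i'\ge X_i/E_i$, so (3) gives $\gamma_i'>\gamma_i$.

*Case 2: $\lambda\le\Lambda$.* Then $W_i'\le\Lambda W_i$. Since $R_i$ plays a best response, $\gamma_i'$ is at least the SINR that it would get in the primed situation by keeping its old ratio $\rho_i$. With that ratio, the first-hop SINR strictly increases.

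For DF, the second-hop SINR is multiplied by at least $t$. For AF, the first term of (2) strictly decreases, and the second is multiplied by at most $1/t$ because $B_i$ increases. Both claims follow for either protocol. ∎

*Zero cross gains in Theorem 1.* The best responses (5) and (6) are continuous and take values in $(0,1)$, so an NE exists by Brouwer's theorem. Suppose that two distinct NEs exist for the same $\mathbf P$. Label them so that $\lambda=\max_jQ_j'/Q_j>1$. As in Case 1, a maximizing index has $\gamma_{j,2}'>\gamma_{j,2}$. Lemma 1 with $E_j'=E_j$ then gives $\lambda\le1$, a contradiction.

### B. Proof of the Upper Bounds in Propositions 2 and 4(b)

Write $A=1/\mu$, $p_k=P_k/\bar P_k$ and $a_{kj}=\bar P_kG_{kj}/(\bar P_jG_{jj})$. Condition (7) says that $\sum_{k\ne j}a_{kj}\le A$. The power $E_j$ is a constant multiple of
$$\hat E_j=p_j+\sum_{k\ne j}a_{kj}p_k .$$

Apply Lemma 2 with $\mathbf P'=\bar{\mathbf P}$ and $p_i=p<1$. For $j\ne i$,
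$$\frac{E_j'}{E_j}\le\frac{1+a_{ij}}{1+a_{ij}p}\le\frac{1+A}{1+Ap},\qquad\text{while}\qquad \frac1p=\frac{P_i'}{P_i}\ge\frac{E_i'}{E_i}\ge\frac{1+A}{p+A}.$$
Hence $1/t\le\Lambda/\omega\le\Phi_{\mathcal C}(p)$, where
$$\Phi_{AF}(p)=\frac{p(1+\mu)^2}{(\mu+p)^2},\qquad \Phi_{DF}(p)=\frac{1+\mu p}{\mu+p},\qquad \Phi_{HD}(p)=\frac{(1+\mu)(1+\mu p)}{(\mu+p)^2}. \tag{8}$$
Therefore $\gamma_i\le\max(1,\Phi_{\mathcal C}(p))\,\gamma_i'$. We have $\Phi_{\mathcal C}(1)=1$, and $\log(1+cx)\le c\log(1+x)$ for $c\ge1$ and $x\ge0$. It follows that
$$\Gamma_{\mathcal C}(\mu)\le\sup_{0<p\le1}\Phi_{\mathcal C}(p).$$

The derivatives of the three functions in (8) have the signs of $\mu-p$, $\mu^2-1$ and $\mu^2-2-\mu p$, respectively. On $[0,1]$ their maxima are therefore attained at the following points:

- AF: $p=\min(\mu,1)$.
- DF: $p=0$ if $\mu<1$, and $p=1$ otherwise.
- HD: the point of $[0,1]$ nearest to $\mu-2/\mu$.

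Substitution gives the stated values. In particular, $\bar{\mathbf P}$ is an NE under the hypotheses of Propositions 1 and 4(a). ∎

### C. Proof of Uniqueness in Propositions 1 and 4(a)

Let $\mathbf P$ be an NE, and suppose that $\mathcal L=\{i:p_i<1\}$ is nonempty. For $i\in\mathcal L$, put
$$\vartheta_i=\max_{j\ne i}\frac{m_ja_{ij}p_i}{\hat E_j},\qquad \zeta_i=\begin{cases}p_i/\hat E_i,&R_i\text{ uses DF},\\1,&R_i\text{ uses AF}.\end{cases}$$
For the deviation $P_i'=(1+\epsilon)P_i$, the quantity $t$ of Lemma 2 is
$$t=1+\epsilon\Big(\zeta_i-\vartheta_i\frac{W_i}{1+W_i}\Big)+O(\epsilon^2).$$
If $\vartheta_i\le\zeta_i$, then $t>1$ for small $\epsilon>0$ and the deviation is profitable. So every $i\in\mathcal L$ has an index $j\ne i$ with
$$m_ja_{ij}p_i>\zeta_i\hat E_j . \tag{9}$$

*Pure AF networks with $\mu\ge1$.* Choose $i\in\mathcal L$ with the smallest $p_i$. By (9), $2a_{ij}p_i>\hat E_j\ge p_j+a_{ij}p_i$. Hence $p_j<a_{ij}p_i\le p_i$, a contradiction.

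*Pure DF and hybrid networks.* Let $m=1$ and $m=2$, respectively, so that $m_j\le m$ for all $j$ and $mA\le1$. Choose $i\in\mathcal L$ with the smallest $\hat E_i$. Since $\zeta_i\ge p_i/\hat E_i$, (9) gives
$$\hat E_j<ma_{ij}\hat E_i\le\hat E_i .$$
Thus $j\notin\mathcal L$, which means $p_j=1$. Using $\hat E_i\le p_i+A$, we obtain
$$1+a_{ij}p_i\le\hat E_j<ma_{ij}(p_i+A)\le ma_{ij}p_i+a_{ij}.$$
Therefore $1<a_{ij}\big((m-1)p_i+1\big)\le mA\le1$, a contradiction. ∎

### D. Proof of the Lower Bounds in Propositions 2 and 4(b)

*1) Helper links.* These are also used in Appendix E. Let $A=1/\mu$, let $K$ be large, and put $\nu=1/K$. Every link has $\bar P_i=1$ and $G_{ii}=K$. Cross gains that are not specified are zero.

Fix a *main* link $v$ with source power $p$. A *helper* of $v$ is a link $j$ with $G_{vj}=AK$. When its own source uses full power, $E_j=K(1+Ap)$. We use two kinds of helpers, and assign to each an *output* $q$ proportional to its relay power.

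*A DF helper of type $(r,s)$*, where $r,s>0$, has $H_{jj}=\nu r/(sA)$ and no interference at its destination. Its output is $q=r\nu Q_j$. By (6),
$$q=r(1+Ap)\,\varrho\Big(\frac{rp(1+Ap)}{s},\ \frac{\nu r(1+Ap)}{sA}\Big).$$
As $\nu\to0$, this converges uniformly on $[0,1]$ to
$$\phi_{r,s}(p)=\min\{r(1+Ap),\ s/p\},\qquad \phi_{r,s}(0)=r .$$
The convergence holds in $C^2$ on every closed interval where the two branches do not tie, because $\varrho$ is smooth away from $(1,0)$. Note that $\phi_{1,2+A}(p)=1+Ap$, with no tie on $[0,1]$.

*An AF pair* consists of two AF helpers $j,k$ with $H_{jj}=H_{kk}=K^3$ and $H_{jk}=H_{kj}=K$. For $Q_j=Q_k=q$ and $z=1+Ap$, equation (4) divided by $K^2$ reads
$$q\Big(\nu^2+\frac{q}{\nu+q}\Big)=(z-\nu q)(z+\nu-\nu q).$$
At $\nu=0$ this has the simple root $q=z^2$. The implicit function theorem gives a solution for small $\nu$ that converges to $(1+Ap)^2$ in $C^2[0,1]$. It satisfies $0<q<Kz$, so it defines valid splitting ratios. This $q$ is the output of the pair.

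In our constructions, main relays reach only their own destinations. We can therefore solve for the helpers first and then let the main relays respond. By Theorem 1, the result is the splitting equilibrium.

An *$m$-block* means a DF helper of type $(1,2+A)$ if $m=1$, and an AF pair if $m=2$. Its output tends to $(1+Ap)^m$.

*2) The extremal networks.* Take one main link $v$ and one $m$-block, whose sources use full power. For one helper $j$, set $G_{jv}=AK$ and choose $H_{jv}$ so that $W_v=Kq$. Condition (7) holds with equality at every relay.

Fix $p\in(0,1]$ and let $H_{vv}\to0$. If $R_v$ uses DF, (6) gives
$$\frac{\gamma_v}{H_{vv}}\to\frac{K(p+A)}{1+Kq}.$$
If it uses AF, (2) and (5) give
$$\frac{\gamma_v}{H_{vv}}\to\frac{Kp}{1+Kq}\cdot\frac{\sqrt{1+K(p+A)}-1}{\sqrt{1+K(p+A)}+1}.$$
Since $\gamma_v\to0$, the ratio of the rates at $p$ and at $1$ has the same limit as the ratio of the SINRs.

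Now let $K\to\infty$. The two expressions tend to $(p+A)/(1+Ap)^m$ and $p/(1+Ap)^m$. Dividing by their values at $p=1$ gives:

- $\Phi_{DF}(p)$ for a DF main link and $m=1$;
- $\Phi_{HD}(p)$ for a DF main link and $m=2$;
- $\Phi_{AF}(p)$ for an AF main link and $m=2$.

As $p$ was arbitrary, the bounds of Appendix B are tight. ∎

### E. Proof of Propositions 3 and 4(c)

A *kernel* of a loopless digraph is a vertex set $\mathcal K$ such that $v\in\mathcal K$ if and only if no out-neighbor of $v$ is in $\mathcal K$. We use two known results.

**Theorem 2 ([13]).** *Deciding whether a digraph with all out-degrees at most two has a kernel is NP-complete.*

**Theorem 3 (Debreu, Fan, Glicksberg; see [14]).** *A game with finitely many players has an NE if the action sets are nonempty compact intervals and each utility is continuous in the profile and quasi-concave in the player's own action.*

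Let $m=1$ for Proposition 3 and $m=2$ for Proposition 4(c). After increasing $\mu$ slightly, we may assume that $A=1/\mu$ is rational, with $mA>1$. All constants chosen below depend only on $A$ and $m$.

*1) A cost with exactly two minimizers.* Choose a rational $\alpha>0$ so small that
$$f_0(p)=(1+Ap)^m+\frac\alpha p+\alpha(1+Ap)$$
satisfies $(1+A)f_0'(1)>f_0(1)$. This is possible because at $\alpha=0$ the inequality reduces to $mA>1$.

For a rational $p_0\in(0,1)$, write the tangent to $f_0$ at $p_0$ as $\ell(p)=c(p+A)-J_0$. Define
$$f_1(p)=(1+Ap)^m+\frac\alpha p+\frac\beta p,$$
where $\beta$ is determined by $f_1(1)=\ell(1)$. As $p_0\to1$,
$$c\to f_0'(1)>0,\qquad J_0\to(1+A)f_0'(1)-f_0(1)>0,$$
$$\beta\to\alpha(1+A)>0,\qquad f_1'(1)-c\to-\alpha(1+2A)<0 .$$
Fix $p_0$ close enough to 1 that $c,J_0,\beta>0$ and $f_1'(1)<c$. Both $f_0$ and $f_1$ have positive second derivatives. Hence, on $(0,1]$, we have $f_0\ge\ell$ with equality only at $p_0$, and $f_1\ge\ell$ with equality only at 1.

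Put $M=\ell(1)$, $\psi=\phi_{M,\alpha}$ and
$$f(p)=(1+Ap)^m+\psi(p)+\phi_{\alpha,\beta}(p).$$
Where $\psi(p)=M(1+Ap)$, we have $f>M\ge\ell$. Elsewhere $f=\min(f_0,f_1)$. At $p=p_0$ and $p=1$ we have $\alpha/p<\ell(p)\le M$. Also $f_0(p_0)<f_1(p_0)$ and $f_1(1)<f_0(1)$. So neither minimum in $f$ has a tie at these two points, $f=f_0$ near $p_0$, and $f=f_1$ near 1.

Consequently, on $[0,1]$ the cost
$$C(p;J)=\frac{f(p)+J}{p+A}$$
satisfies $C(p;J_0)\ge c$, with equality exactly at $p_0$ and 1. Put $\Delta=\psi(p_0)-\psi(1)=\alpha/p_0-\alpha>0$.

*2) Switching between the minimizers.* Choose disjoint closed intervals $\mathcal I_0,\mathcal I_1\subset(0,1]$ that are relative neighborhoods of $p_0$ and 1. Take them so small that they contain no ties, and that $\psi$ stays within $\Delta/16$ of $\psi(p_0)$ on $\mathcal I_0$ and of $\psi(1)$ on $\mathcal I_1$.

By compactness, there are $\kappa>0$ and $\delta\in(0,J_0)$ such that
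$$C(p;J)\ge C(1;J)+\kappa\quad\text{for }p\notin\mathcal I_0\cup\mathcal I_1,\ |J-J_0|\le\delta. \tag{10}$$
Moreover, for $p^\ast\in\{p_0,1\}$ and all $p\in[0,1]$,
$$C(p;J)-C(p^\ast;J)\ge(J-J_0)\Big(\frac1{p+A}-\frac1{p^\ast+A}\Big). \tag{11}$$
Fix a rational $w>0$ with $3wM(1+A)\le\delta$.

*3) The network.* Take a digraph with out-degrees $d_v\le2$. For each vertex $v$, create a main DF link $v$ with the following helpers:

- an $m$-block;
- a DF helper of type $(\alpha,\beta)$;
- a DF helper $v^\ast$ of type $(M,\alpha)$, for which we also set $G_{v^\ast v}=AK$.

This uses $3+m$ links per vertex, and (7) holds with equality at every relay. Define
$$n_v=J_0+w\Big(\frac\Delta2-d_v\psi(p_0)\Big),\qquad J_v=n_v+w\sum_{u:\,v\to u}q_{u^\ast}.$$
The choice of $w$ gives $n_v\ge J_0-\delta>0$. Let $L_v$ be $J_v$ plus the outputs of the three components listed above. Choose the cross gains into $D_v$ so that $1+W_v=L_v/n_v$. This is possible because each output is a fixed multiple of a relay power. Finally, set $H_{vv}=\nu^2/n_v$.

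Every DF helper has $W_j=0$, and the source of an AF helper reaches no other relay. In both cases Lemma 2 has $t=\omega>1$. So full power is strictly dominant for every helper, and we fix the helpers at full power from now on.

The quantity $J_v$ does not depend on $p_v$, and
$$J_v-J_0=w\Big(\frac\Delta2+\sum_{u:\,v\to u}\big(q_{u^\ast}-\psi(p_0)\big)\Big). \tag{12}$$
The numbers $q_{u^\ast}$, $\psi(p_0)$ and $\Delta$ all lie in $[0,M(1+A)]$. Hence $|J_v-J_0|\le\delta$ at every profile of the main links.

*4) The exact utility of a main link.* With $p=p_v$, we have $T_v=\nu(p+A)/L_v$ and $\rho_v=\varrho(AT_v/p,\ \nu T_v/p)$. Link $v$ therefore minimizes
$$\frac{\nu}{\gamma_v}=\frac{F_\nu(p;J_v)}{p+A},\qquad F_\nu=\frac{L_v}{\rho_v}.$$
Treat $J=J_v$ as a parameter with $|J-J_0|\le\delta$, and let $\nu\to0$. Then $L_v\to f+J$ uniformly and $\rho_v\le1$. Thus $F_\nu\ge f+J-o(1)$ uniformly on $(0,1]$.

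On $\mathcal I_0\cup\mathcal I_1$, the outputs converge in $C^2$ and $p$ is bounded away from zero. Since $\varrho$ is smooth near $(0,0)$ with $\varrho(0,0)=1$, we get $F_\nu\to f+J$ in $C^2$ there, uniformly in $J$.

By these limits, (10) and (11), we can fix an integer $K$, independent of the digraph, for which the following hold.

1. Every $p\notin\mathcal I_0\cup\mathcal I_1$ is strictly worse for link $v$ than $p=1$.
2. If $J_v\ge J_0+w\Delta/4$, every $p\in\mathcal I_0$ is strictly worse than 1. If $J_v\le J_0-w\Delta/4$, every $p\in\mathcal I_1$ is strictly worse than $p_0$.
3. $F_\nu$ is convex in $p$ on each of $\mathcal I_0$ and $\mathcal I_1$. The sublevel sets of $F_\nu/(p+A)$ within each are then intervals, so $U_v$ is quasi-concave on each.
4. $|q_{u^\ast}-\psi(p_u)|\le\Delta/16$ for all $p_u$.

Suppose that all main powers lie in $\mathcal I_0\cup\mathcal I_1$. By property 4, each summand in (12) is within $\Delta/8$ of $0$ if $p_u\in\mathcal I_0$, and within $\Delta/8$ of $-\Delta$ if $p_u\in\mathcal I_1$. There are at most two summands, so
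$$\begin{aligned}J_v&\ge J_0+w\Delta/4&&\text{if no out-neighbor of }v\text{ plays in }\mathcal I_1,\\ J_v&\le J_0-w\Delta/4&&\text{otherwise.}\end{aligned} \tag{13}$$

*5) Equilibria and kernels.* At any NE, property 1 puts all main powers in $\mathcal I_0\cup\mathcal I_1$. By (13) and property 2, the set $\{v:p_v\in\mathcal I_1\}$ is a kernel.

Conversely, let $\mathcal K$ be a kernel. Restrict $p_v$ to $\mathcal I_1$ for $v\in\mathcal K$, and to $\mathcal I_0$ otherwise. The utilities are continuous, so property 3 and Theorem 3 give an NE of the restricted game. By (13) and properties 1 and 2, every action outside a link's assigned interval is strictly worse than some action inside it. This profile is therefore an NE of the source game.

Thus an NE exists if and only if the digraph has a kernel. The gains are rational and depend on the digraph only through its adjacencies and the values $d_v\in\{0,1,2\}$. They therefore lie in a fixed finite set, and the reduction takes polynomial time. Theorem 2 gives NP-hardness.

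Finally, a directed triangle has no kernel. It yields a network with $3(3+m)$ links and no NE, that is, 12 links for DF and 15 for hybrid networks. ∎
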